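# A Short Proof of the Hellinger Error Bound for Surrogate-Based Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error estimate of Koval, Herzog and Scheichl for the expected information gain computed from a surrogate joint density. The error and its negative are each bounded by the change in expectation of a nonnegative function. One application of the arithmetic–geometric mean inequality, followed by Cauchy–Schwarz, controls both quantities by the Hellinger distance between the joint densities. The proof halves one of the two constants in the original estimate. Changing a single function in it replaces the bound on the posterior density ratio by its logarithm, or by a moment condition on the exact model.

## 1. Introduction

In Bayesian optimal experimental design, experiments are ranked by what they are expected to reveal about an unknown parameter. A standard score is the expected information gain (EIG) [9], also called the D-optimality criterion. For nonlinear models it can rarely be evaluated exactly, so the densities involved are replaced by tractable surrogates, such as those obtained from transport maps [4, 7, 8]. One then needs to know how an error in the densities affects the score.

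Duong, Helin and Rojo-Garcia [5] answer this question for perturbations of the likelihood, with the prior fixed and the error measured in Kullback–Leibler (KL) divergence. Koval, Herzog and Scheichl [7, Section 3.4] allow an arbitrary surrogate for the joint density of design, data and parameter. Their main theorem bounds the EIG error, averaged over designs, by a multiple of the Hellinger error of that surrogate.

The only proof of this theorem known to us is the original one. It passes through three lemmas and two propositions, which rest on four imported results. These are a Hellinger bound for differences of expectations [2, Proposition 6], a comparison of the KL and $\chi^2$ divergences [6, Theorem 5], a Hellinger bound for the $\chi^2$ divergence [2, Corollary 2], and a comparison of conditional and joint Hellinger distances [3, Lemma 4]. Two error terms are estimated separately, one conditionally on the design and the other conditionally on both design and data.

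**Our approach.** We start from the same decomposition of the error as [7], which also underlies the Barber–Agakov bound [1], but we keep its two terms together. Adding a constant turns them into a single *nonnegative* weight. For such a weight a one-sided inequality suffices, and that inequality needs a second moment under the exact density only.

The idea of exploiting nonnegativity in Hellinger bounds is not new: see Weber et al. [11, Theorem A.2], whose method derives from Gram matrix bounds in quantum chemistry. Lemma 3.1 below is an elementary relative of their bound. We state it with a free scale factor, which absorbs the mismatch between the two design marginals.

**Contributions.** $(i)$ We prove the theorem of [7] under its original hypotheses, with one constant improved, from a single lemma with a four-line proof. None of the cited results is invoked. $(ii)$ We show that the same proof weakens the hypothesis on the posterior ratio and, under a moment condition on the exact model, removes it.

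**Limitations and outlook.** $(i)$ As in [7], the estimates hold on average over designs, not uniformly. $(ii)$ We retain the assumption that the log-ratio of the surrogate posterior to the prior is bounded for each design. Relaxing it would require a different way of making the weights nonnegative.

**Outline.** Section 2 fixes the notation and assumptions. Section 3 contains the proof and its extension.

## 2. Background

We define the exact and approximate criteria in Section 2.1 and state the hypotheses of [7] in Section 2.2.

### 2.1. Expected information gain and its surrogate

Let $e\in\mathcal E$, $d\in\mathcal D$ and $m\in\mathcal M$ denote the finite-dimensional design, data and parameter. Their joint probability density function (PDF) and its surrogate are

$$
\pi=\pi_e\,\pi_{d\mid e}\,\pi_{m\mid e,d},
\qquad
\widehat\pi=\widehat\pi_e\,\widehat\pi_{d\mid e}\,\widehat\pi_{m\mid e,d}.
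$$

Conditional densities are taken to be jointly measurable and to be PDFs for every value of the conditioning variables. With $\pi_m$ the prior, set

$$
h=\log\frac{\pi_{m\mid e,d}}{\pi_m},
\qquad
\widehat h=\log\frac{\widehat\pi_{m\mid e,d}}{\pi_m}.
$$

The EIG and its approximation are

$$
\Psi_D(e)=\mathbb E_{\pi_{d,m\mid e}}[h],
\qquad
\widehat\Psi_D(e)=\mathbb E_{\widehat\pi_{d,m\mid e}}[\widehat h].
$$

For a PDF $p$ we write $\|f\|_{L^2_p}=(\int f^2p)^{1/2}$, while $\|\cdot\|_{L^2}$ is the unweighted norm. The Hellinger distance is

$$
\mathcal D_{\mathrm H}(\pi,\widehat\pi)=\tfrac1{\sqrt2}\,\big\|\sqrt\pi-\sqrt{\widehat\pi}\big\|_{L^2},
$$

with the integral taken over all three variables.

### 2.2. Assumptions on the surrogate

Besides a bound on the Hellinger distance, [7] assumes that for all $(e,d,m)$,

$$
r:=\frac{\pi_{m\mid e,d}}{\widehat\pi_{m\mid e,d}}\le c_1(e,d)
\qquad\text{with } c_1\in L^2_{\pi_{e,d}},
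\tag{A1}
$$

$$
|\widehat h(e,d,m)|\le c_2(e)
\qquad\text{with } c_2\in L^2_{\pi_e}.
\tag{A2}
$$

Since the logarithm in (A2) is finite, the prior and the surrogate posterior are positive on $\mathcal M$. Thus (A2) alone ensures that $r$ is well defined and that $h=\widehat h+\log r$.

## 3. Error estimates for the expected information gain

Section 3.1 proves an inequality for two arbitrary PDFs, from which Section 3.2 deduces the theorem. Section 3.3 relaxes (A1).

### 3.1. A one-sided bound for nonnegative weights

**Lemma 3.1.** *Let $p$ and $q$ be PDFs on the same space, and let $f\ge0$ satisfy $\int f^2p<\infty$ and $\int fq<\infty$. Then, for every $t\in\mathbb R$,*

$$
\int f\,(p-q)\le 2\,\|f\|_{L^2_p}\,\big\|\sqrt p-t\sqrt q\big\|_{L^2}.
$$

*Proof.* Let $a=\int\sqrt{pq}\in[0,1]$. Since $2a\sqrt{pq}\le p+q$, we have pointwise

$$
p-q\le 2\sqrt p\,\big(\sqrt p-a\sqrt q\big).
$$

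Multiplying by $f$, integrating and applying Cauchy–Schwarz proves the claim for $t=a$. It follows for every $t$, because $\|\sqrt p-t\sqrt q\|_{L^2}^2=1-a^2+(t-a)^2$. $\square$

### 3.2. The error bound for the D-optimality criterion

The theorem of [7] asserts (3.1) and (3.2) below with $C=4\sqrt2\,\big(\|c_1\|_{L^2_{\pi_{e,d}}}+\|c_2\|_{L^2_{\pi_e}}\big)$. It is therefore contained in the following statement.

**Theorem 3.2.** *Assume $\mathcal D_{\mathrm H}(\pi,\widehat\pi)\le\varepsilon$, (A1) and (A2), and let*

$$
C=2\sqrt2\,\|c_1\|_{L^2_{\pi_{e,d}}}+4\sqrt2\,\|c_2\|_{L^2_{\pi_e}}.
$$

*Then*

$$
\mathbb E_{\pi_e}\big[|\Psi_D(e)-\widehat\Psi_D(e)|\big]\le C\varepsilon,
\tag{3.1}
$$

*and, for every $\zeta>0$,*

$$
\mathbb P_{\pi_e}\big[|\Psi_D(e)-\widehat\Psi_D(e)|\le\zeta\big]\ge1-\frac{C\varepsilon}{\zeta}.
\tag{3.2}
$$

*Proof.* Let $w=r+2c_2$. By (A1), $2\sqrt2\,\|w\|_{L^2_\pi}\le C$. Fix a design $e$ and write $p=\pi_{d,m\mid e}$ and $q=\widehat\pi_{d,m\mid e}$. Outside a $\pi_e$-null set of designs, which we ignore, $\pi_e(e)>0$ and $w\in L^2_p$. All integrals displayed below are over $(d,m)$.

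We have $rq=\widehat\pi_{d\mid e}\,\pi_{m\mid e,d}$, and $p/r=\pi_{d\mid e}\,\widehat\pi_{m\mid e,d}$ wherever $p>0$. Hence $\int rq=1$ and $\int_{\{p>0\}}p/r\le1$. Integrating $1-1/r\le\log r\le r-1$ against $p$ shows that $p\log r$ is integrable, with

$$
0\le\int p\log r\le\int r\,(p-q).
\tag{3.3}
$$

The error $\Delta=\Psi_D(e)-\widehat\Psi_D(e)$ equals $\int p\log r+\int\widehat h\,(p-q)$. Since $\int c_2(e)\,(p-q)=0$, the two sides of (3.3) give

$$
\Delta\le\int(r+c_2+\widehat h)\,(p-q),
\qquad
-\Delta\le\int(c_2-\widehat h)\,(p-q).
\tag{3.4}
$$

By (A2), both weights lie between $0$ and $w$, and $\int wq=1+2c_2(e)$ is finite. Apply Lemma 3.1 with $t=\sqrt{\widehat\pi_e(e)/\pi_e(e)}$ and multiply by $\pi_e(e)$. As $\pi_e\,p=\pi$ and $\widehat\pi_e\,q=\widehat\pi$, this yields

$$
\pi_e(e)\,|\Delta|\le2\,\Big(\int w^2\pi\Big)^{1/2}\Big(\int\big(\sqrt\pi-\sqrt{\widehat\pi}\big)^2\Big)^{1/2}.
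$$

Integrating over $e$ and using Cauchy–Schwarz, we obtain

$$
\mathbb E_{\pi_e}\big[|\Delta|\big]\le2\sqrt2\,\varepsilon\,\|w\|_{L^2_\pi}.
\tag{3.5}
$$

This proves (3.1), and Markov's inequality gives (3.2). $\square$

**Remark 3.3** (Where the simplification comes from)**.** The usual two-sided Hellinger bound for a difference of expectations requires second moments under both densities. The hypotheses control $c_1$ and $c_2$ under $\pi$ only. The proof in [7] handles this by conditioning on $(e,d)$ for one term and on $e$ for the other, so that the relevant bound becomes a constant. Each resulting conditional Hellinger distance must then be compared with the joint one.

Lemma 3.1 needs no second moment under the surrogate, so the weight may vary with $d$ and no Hellinger distance between posteriors arises. The choice of $t$ produces the joint densities directly, so no comparison of conditional and joint Hellinger distances is needed either.

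### 3.3. Relaxing the bound on the posterior ratio

The proof used (A1) only to bound $\|w\|_{L^2_\pi}$. A smaller weight therefore gives a stronger result. We write $x_+=\max\{x,0\}$.

**Corollary 3.4.** *Assume $\mathcal D_{\mathrm H}(\pi,\widehat\pi)\le\varepsilon$ and (A2).*

*$(i)$ If $r\le c_1(e,d)$ with only $\log c_1\in L^2_{\pi_{e,d}}$, then (3.1) and (3.2) hold with*

$$
C=2\sqrt2\,\Big(1+\|\log c_1\|_{L^2_{\pi_{e,d}}}+2\|c_2\|_{L^2_{\pi_e}}\Big).
$$

*$(ii)$ If $h_+\in L^2_\pi$, then, with no bound on $r$, (3.1) and (3.2) hold with*

$$
C=2\sqrt2\,\Big(1+\|h_+\|_{L^2_\pi}+3\|c_2\|_{L^2_{\pi_e}}\Big).
$$

*Proof.* Let $\ell=(1+\log r)_+$, with $\ell=0$ where $r=0$. In case $(i)$, $c_1\ge1$ because both posteriors integrate to one, so $\ell\le1+\log c_1$. In case $(ii)$, the identity $\log r=h-\widehat h$ gives $\ell\le1+h_+ +c_2$. In either case, $w=\ell+2c_2$ satisfies $2\sqrt2\,\|w\|_{L^2_\pi}\le C$.

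Since $1+\log r\le\ell\le r$ and $\int rq=1$, we can replace (3.3) by

$$
0\le\int p\log r\le\int\ell p-1\le\int\ell\,(p-q).
$$

Thus (3.4) holds with $\ell$ in place of $r$. The rest of the proof of Theorem 3.2 is unchanged and gives (3.5) with the new $w$. $\square$

**Remark 3.5** (On the weakened assumptions)**.** Logarithmic dependence on a density ratio, as in $(i)$, is familiar from reverse Pinsker inequalities [10]. The moment condition in $(ii)$ does not involve the surrogate. It can be verified as in [5, Proposition 4.2] for the model $d=\mathcal F(e,m)+\eta$ used in [7], where $\eta\sim\mathcal N(0,\Gamma(e))$ and $m$ is independent of $(e,\eta)$.

Write $\|x\|_e^2=x^{\mathsf T}\Gamma(e)^{-1}x$. Bayes' law gives $h=\log\pi_{d\mid e,m}-\log\pi_{d\mid e}$, and Jensen's inequality applied to the second term yields

$$
h_+\le\frac12\int\|\mathcal F(e,m')-\mathcal F(e,m)-\eta\|_e^2\;\pi_m(m')\,\mathrm dm'.
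$$

The variable $\|\eta\|_e^2$ has a chi-squared law that does not depend on $e$. Squaring and applying Jensen's inequality again shows that $h_+\in L^2_\pi$ whenever $\mathbb E_\pi\big[\|\mathcal F(e,m)\|_e^4\big]<\infty$. For such models, (A1) can be omitted, with the constant given in $(ii)$.
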